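\documentclass{article}
\usepackage{xspace,fullpage,amsthm,amsmath,amssymb}

\newcommand{\minstop}{\textup{\textsc{MinStop}}\xspace}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}
\newcommand{\QP}{\mathrm{QP}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[proposition]{Lemma}

\title{On the Hardness of Approximating Stopping Sets of LDPC Codes\\
within $n/2^{O((\log\log n)^2)}$, Assuming $\NP\not\subseteq\SUBEXP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, unless NP has subexponential-time algorithms, there is a
constant $C$ such that the smallest stopping set in a Tanner graph with $n$
variable nodes cannot be approximated in polynomial time within
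$n/2^{C(\log\log n)^2}$. This holds for low-density parity-check (LDPC) graphs
of maximum degree three, while a factor $O(n/\log n)$ is attainable for all
graphs. The hard instances have either a stopping set of size
$2^{O((\log\log n)^2)}$ or linear stopping distance. Under the randomized form
of the assumption, the result extends to $(d_v,d_c)$-regular graphs for all
fixed $d_v,d_c\ge3$. We also show that, unless $k$-Clique has a randomized
fixed-parameter algorithm, polynomial-time detection of stopping sets in LDPC
graphs ends at size $\Theta(\log n)$, even if the alternative is stopping
distance at least $n^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

Iterative decoding over the Binary Erasure Channel (BEC) fails exactly when the
erased positions contain a non-empty \emph{stopping set} of the Tanner
graph~\cite{di02}. The size of the smallest such set, the \emph{stopping
distance}, therefore governs the error-floor of a low-density parity-check
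(LDPC) code. Good codes of length $n$ have stopping distance linear in $n$, and
a designer would like at least to tell such a code from one with a very small
stopping set.

Krishnan and Shankar~\cite{KS07} proved that computing the stopping distance is
NP-hard. Krishnan and Chandran~\cite{KC06} extended this to every constant
approximation factor, and to $2^{(\log n)^{1-\epsilon}}$ if NP has no
quasi-polynomial algorithms. McGregor and Milenkovic~\cite{MM} proved
NP-hardness for a logarithmic factor in general Tanner graphs, and for some
constant factor in graphs of bounded degree. These are the strongest published
factors for the problem that we know of. Later work treats integer programs for
stopping and trapping sets~\cite{VSW}, elementary trapping sets~\cite{DB}, and
the minimum distance of regular LDPC codes~\cite{Jia}. Very recently, Hair and
Sahai~\cite{HS} showed that the minimum distance of a general linear code is
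NP-hard to approximate within $n^{1-\epsilon}$. That statement does not transfer
to stopping sets, since a code of large minimum distance can have a Tanner graph
of small stopping distance.

This paper makes three contributions. The first and main one goes beyond all
factors $n^{1-\epsilon}$. If NP has no subexponential-time algorithms, then
stopping distance $2^{O((\log\log n)^2)}$ cannot be distinguished in polynomial
time from stopping distance $\Omega(n)$, even when all degrees are at most
three. The trivial ratio $n$ can thus be improved by a logarithmic factor, but
not by more than a quasi-polylogarithmic one. Second, we extend the reduction to
regular graphs. The extension is randomized for arbitrary fixed degrees
$d_v,d_c\ge3$, and deterministic for suitable large degrees. Third, we locate
the limit of searching for small stopping sets in LDPC graphs. Sets of size
$O(\log n)$ are easily found. Any asymptotically larger size is hard to
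distinguish from $n^{1-\epsilon}$, unless $k$-Clique has a randomized
fixed-parameter algorithm.

The main reduction does not use the PCP theorem. It builds a monotone circuit
that performs list recovery and has short certificates, and it draws on several
known ideas. A conjunction over hash functions was used by Marx~\cite{Marx} to
create gaps for monotone circuits; see also~\cite{GLRZ}. Amplification by
self-composition appears in~\cite{ABMP,KC06}, and amplification by dispersers
in~\cite{Umans}. Extending and pruning a list of prefixes is familiar from the
Goldreich--Levin algorithm~\cite{GL}. The key step here is
Lemma~\ref{lem:prefix}, which resets the number of inputs in a certificate after
each self-composition. Roughly squaring the gap then multiplies the certificate
size by a fixed polynomial, instead of squaring it.

Section~\ref{sec:setup} gives the definitions and states the main theorem, and
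Section~\ref{sec:tools} lists the known results we use. The main proof occupies
Section~\ref{sec:main}. Regular codes are treated in Section~\ref{sec:regular},
error-floors in Section~\ref{sec:floor}, and the logarithmic threshold in
Section~\ref{sec:fpt}. Section~\ref{sec:conc} records what remains open.

\section{Definitions and Problem Formulation}\label{sec:setup}

A Tanner graph is a simple bipartite graph $G=(L\cup R,E)$ with $n=|L|$
\emph{variable nodes} and with \emph{check nodes} $R$. For $S\subseteq L$, the
set of neighbors of $S$ is $\Gamma(S)$. As in~\cite{MM}, an LDPC graph is one
whose degrees are bounded by a constant. It is $(d_v,d_c)$-\emph{regular} if all
variable nodes have degree $d_v$ and all check nodes have degree $d_c$.
Logarithms are binary, and $[m]=\{1,\dots,m\}$.

\begin{definition}[Stopping Distance]
A set $S\subseteq L$ is a \emph{stopping set} if no check node has exactly one
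neighbor in $S$. The least size of a non-empty stopping set is denoted by
$s(G)$, with $s(G)=\infty$ if there is none. The problem \minstop asks for a
non-empty stopping set of size $s(G)$.
\end{definition}

The iterative erasure decoder computes, in polynomial time, the largest stopping
set contained in a given set of variable nodes~\cite{di02}.

\paragraph{Complexity Theory:}
An $\alpha$-approximation algorithm for \minstop returns a non-empty stopping
set of size at most $\alpha\,s(G)$ whenever $s(G)<\infty$. We write
$\QP=\bigcup_a\mathrm{DTIME}(2^{(\log m)^a})$ and
$\SUBEXP=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{m^\gamma})$, where $m$ is the input
length. The assumption $\NP\not\subseteq\SUBEXP$ says only that, for some
$\gamma>0$, 3-SAT cannot be solved in time $O(2^{m^\gamma})$. We do not use the
Exponential Time Hypothesis.

\paragraph{Our Results:}
The main theorem is an unconditional reduction with a free parameter $r$. The
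exponent of the code length grows like $r$, while that of the planted stopping
set grows like $\log r$.

\begin{theorem}\label{th:main}
There are absolute constants $\delta,C_0>0$ and a deterministic algorithm with
the following property. Let $m\ge4$ be a power of two, let $\Phi$ be a 3-CNF
formula with at most $m$ variables and between $1$ and $m$ clauses, and let
$2\le r\le m$ be an integer. In time $m^{O(r)}$ the algorithm outputs a Tanner
graph $G$ of maximum degree three, with $m^r\le n\le m^{r+C_0}$, such that
\begin{enumerate}
\item if $\Phi$ is satisfiable, then $s(G)\le m^{C_0\log r}$;
\item if $\Phi$ is unsatisfiable, then $s(G)\ge\delta n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider Tanner graphs of maximum degree three. In each of the following cases,
no polynomial-time algorithm distinguishes $s(G)\le K(n)$ from
$s(G)\ge\delta n$, and none approximates \minstop within $n/K(n)$.
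\begin{enumerate}
\item[(a)] $\NP\not\subseteq\SUBEXP$, and $K(n)=2^{C(\log\log n)^2}$ for a
sufficiently large constant $C$.
\item[(b)] $\NP\not\subseteq\QP$, and $K(n)=2^{(\log n)^\epsilon}$ for any fixed
$\epsilon\in(0,1)$.
\item[(c)] $\mathrm{P}\ne\NP$, and $K(n)=n^\epsilon$ for any fixed
$\epsilon\in(0,1)$.
\end{enumerate}
\end{corollary}

\section{Known Constructions Used in the Reductions}\label{sec:tools}

\begin{enumerate}
\item \textbf{Parvaresh--Vardy Expanders \cite[Theorem 3.3]{GUV}:}
Let $P\in\F_q[X]$ be irreducible of degree $m$, and let $h,k$ be positive
integers. For $a\in\F_q$ and $f\in\F_q[X]$ of degree less than $m$, put
$\varphi_a(f)=\bigl((f^{h^i}\bmod P)(a)\bigr)_{0\le i<k}\in\F_q^k$. Every set
$\Lambda$ of at most $h^k$ such polynomials satisfies
\begin{equation}\label{eq:guv}
\sum_{a\in\F_q}|\varphi_a(\Lambda)|\ge\bigl(q-(m-1)(h-1)k\bigr)|\Lambda| .
\end{equation}
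In characteristic two, $P$ can be found in deterministic polynomial
time~\cite{Shoup}.

\item \textbf{Small-Bias Sets \cite{AGHP}:}
For $d\ge1$ and $M$ a power of two, one can compute in time polynomial in $d$
and $M$ vectors $g_1,\dots,g_{M^2}\in\F_2^d$ such that
$\bigl|M^{-2}\sum_o(-1)^{\langle\xi,g_o\rangle}\bigr|\le d/M$ for every
$\xi\ne0$.

\item \textbf{Regular Expanders:}
Call a $(d_v,d_c)$-regular Tanner graph with $n$ variable nodes an
$\alpha$-\emph{expander} if $|\Gamma(S)|\ge0.6\,d_v|S|$ for every set $S$ of at
most $\alpha n$ variable nodes. For fixed $d_v,d_c\ge3$ there is an $\alpha>0$
such that a graph from the configuration model has this expansion with
probability $1-o(1)$~\cite[Theorem 8.7]{RU}. It is standard that the graph is
simple with probability bounded away from zero. For each rational
$\beta\in(0,1)$ there are also infinitely many pairs with $d_v/d_c=\beta$ for
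which $\alpha$-expanders on $\Theta(n)$ nodes, with $\alpha>0$ fixed, can be
built deterministically in time polynomial in $n$~\cite[Theorem 2.2]{HLMRZ}.
\end{enumerate}

\section{Hardness of Approximation Results}\label{sec:main}

The proof of Theorem~\ref{th:main} has three stages. We first build monotone
circuits that have short certificates when $\Phi$ is satisfiable, and that
otherwise reject all sufficiently sparse inputs. We then stack these circuits so
that, for unsatisfiable $\Phi$, more than half of the inputs are needed.
Finally, we translate the circuit into a Tanner graph. Throughout this section
$m\ge4$ is a power of two and implied constants are absolute. Every circuit is
constructible in time polynomial in the stated bound on its size.

\subsection{Monotone Checkers}

A \emph{circuit} is an acyclic network of inputs, AND gates and OR gates of any
fan-in, with one output node. The nodes read by a gate are its \emph{children}.
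The constants $1$ and $0$ are the childless AND and OR gates. The \emph{size} is
the number of nodes plus the number of wires. A \emph{certificate} is a set of
nodes that contains the output, all children of each of its AND gates, and at
least one child of each of its OR gates. If the inputs in a certificate are
true, then all its nodes are true.

Let $e_1,\dots,e_m$ be the unit vectors of $\F_2^m$. For $w\in\F_2^m$ and
$0\le x\le m$, put
\[
w^x=\sum_{j\le x}w_je_j,\qquad f_w(X)=\sum_{j=1}^m w_jX^{j-1}.
\]
We consider families of $\F_2$-linear maps with domain $\F_2^m$. The
\emph{length} of a family is the number of maps, and its \emph{width} is the
largest cardinality of a codomain. A \emph{test system} is such a family
$(\psi_t)_t$ of length between $1$ and $m^{11}$.

\begin{definition}[Checker]
Fix a family $(\pi_i)_i$ of linear maps, called the \emph{sketch}. A
\emph{checker} with this sketch, \emph{overhead} $\sigma$ and \emph{cost} $K$
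assigns to every test system $(\psi_t)_t$ of width $B$ a circuit of size at most
$\sigma B$. The inputs are the \emph{sketch inputs} $y_{i,u}$ and the \emph{test
inputs} $z_{t,v}$, where $u$ and $v$ range over the codomains of $\pi_i$ and
$\psi_t$. For every $w\in\F_2^m$ there must be a certificate with at most $K$
nodes, all of whose inputs have the form $y_{i,\pi_i(w)}$ or $z_{t,\psi_t(w)}$.
We call it the certificate \emph{for} $w$.
\end{definition}

The length and width of a checker are those of its sketch. An assignment to the
inputs determines \emph{lists} $Y_i=\{u:y_{i,u}=1\}$. A vector $w$ \emph{passes}
if $z_{t,\psi_t(w)}=1$ for all $t$. The circuit is \emph{sound} on the
assignment if it outputs $0$ or some vector passes.

\begin{definition}[Capacity]
A checker has \emph{capacity} $\ell$ if its circuits are sound whenever
$|Y_i|\le\ell$ for all $i$. It has \emph{weak capacity} $\ell$ if they are sound
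whenever there is a set $\Lambda\subseteq\F_2^m$ with $|\Lambda|\le\ell$ and
$Y_i\subseteq\pi_i(\Lambda)$ for all $i$.
\end{definition}

Capacity $\ell$ implies weak capacity $\ell$. We obtain checkers of large
capacity and small cost from three constructions.

\subsubsection{The \textsf{Hash}}

\begin{lemma}\label{lem:hash}
There is a checker of weak capacity $m^{21}$ whose length, width, overhead and
cost are $m^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\F$ be the field with $m^{44}$ elements. The sketch is
$\pi_{a,j}(w)=(f_w(a),w_j)$ for $a\in\F$ and $j\in[m]$. For all $a,u\in\F$ and
every test $t$, build separate gates $g^j_v$, where $v$ ranges over the codomain
of $\psi_t$. The gate $g^0_v$ is the constant $1$ if $v=0$, and $0$ otherwise.
For $j\in[m]$ let
\[
g^j_v=\bigvee_{b\in\F_2}\bigl(g^{j-1}_{v+b\psi_t(e_j)}\wedge
y_{(a,j),(u,b)}\bigr),
\qquad\text{and put}\qquad
A_{a,u,t}=\bigvee_v\,(g^m_v\wedge z_{t,v}).
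\]
The output is $\bigwedge_a\bigvee_u\bigwedge_tA_{a,u,t}$, and the size is
$m^{O(1)}B$. The certificate for $w$ selects $u=f_w(a)$ for each $a$, and then
follows the gates $g^j_{\psi_t(w^j)}$ for each $t$. It has $m^{O(1)}$ nodes.

Suppose that $Y_{a,j}\subseteq\pi_{a,j}(\Lambda)$ for all $a,j$, that
$|\Lambda|\le m^{21}$, and that the output is $1$. Distinct polynomials $f_w$
agree in fewer than $m$ points. Hence there is an $a$ for which
$w\mapsto f_w(a)$ is injective on $\Lambda$. Choose $u$ with $A_{a,u,t}=1$ for
all $t$. For each $t$, unwinding the gates gives a vector $b\in\F_2^m$ such that
$z_{t,\psi_t(b)}=1$ and $(u,b_j)\in Y_{a,j}$ for all $j$. The latter condition
forces $b$ to be the unique $w\in\Lambda$ with $f_w(a)=u$. This $w$ does not
depend on $t$, so it passes.
\end{proof}

\subsubsection{The \textsf{Square}}

\begin{lemma}\label{lem:square}
A checker of capacity $\ell$, length $D$, width $W$, overhead $\sigma$ and cost
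$K$ yields a checker of capacity $\ell^2/D$, length $D^2$, width $W^2$, overhead
$(DW+1)\sigma$ and cost $(D+1)K$.
\end{lemma}
\begin{proof}
The new sketch is $\pi_{i,j}(w)=(\pi_i(w),\pi_j(w))$. For every pair $(i,u)$
take an inner copy of the old circuit whose sketch input $(j,u')$ is
$y_{(i,j),(u,u')}$, and call its output $c_{i,u}$. The new output is that of an
outer copy whose sketch input $(i,u)$ is $c_{i,u}$. All copies share the test
inputs. The certificate for $w$ is the union of the certificates for $w$ in the
outer copy and in the $D$ inner copies $(i,\pi_i(w))$.

Suppose that no vector passes and that $|Y_{i,j}|\le\ell^2/D$ for all $i,j$. If
$c_{i,u}=1$, then the capacity of that inner copy is exceeded. So for some $j$,
more than $\ell$ elements of $Y_{i,j}$ have first coordinate $u$. Since
$\sum_j|Y_{i,j}|\le\ell^2$, for each $i$ this happens for at most $\ell$ values
of $u$. The outer copy is therefore sound, and it outputs $0$.
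\end{proof}

\subsubsection{The \textsf{Prefix}}

Iterating Lemma~\ref{lem:square} alone would square the length at each step. We
prevent this by returning to a sketch of length $m^{11}$ every time.

For $1\le k\le m$ let $\ell_k=m^{7k-1}$. Take $q=m^{10}$ and $h=m^7$
in~\eqref{eq:guv}, and write $\varphi_a(w)$ for $\varphi_a(f_w)$. These maps are
$\F_2$-linear because $q$ and $h$ are powers of two. The \emph{standard sketch}
$\Pi_k$ consists of the maps
\[
w\mapsto\varphi_a(w^x),\qquad x\in[m],\ a\in\F_q .
\]
It has length $m^{11}$ and width $m^{10k}$. If $|Y_a|\le\ell_k$ for all $a$,
then
\begin{equation}\label{eq:list}
|\{w:\varphi_a(w)\in Y_a\text{ for all }a\in\F_q\}|\le2\ell_k .
\end{equation}
Indeed, $(m-1)(h-1)k\le m^9\le q/2$. A set of $2\ell_k+1\le h^k$ such vectors
would thus give $q\ell_k\ge(q/2)(2\ell_k+1)$ in~\eqref{eq:guv}, which is false.

\begin{lemma}\label{lem:prefix}
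A checker of weak capacity $4\ell_k$, length $D$, width $W$, overhead $\sigma$
and cost $K$ yields a checker with sketch $\Pi_k$, capacity $\ell_k$, overhead
$m^{O(k)}DW^2\sigma$ and cost $O(mDK)$.
\end{lemma}
\begin{proof}
Let $(\pi_i)_i$ be the old sketch. Denote the new sketch inputs by $y_{(x,a),v}$
and their lists by $Y_{x,a}$. We define nodes $c^x_{i,u}$ for $0\le x\le m$. The
node $c^0_{i,u}$ is the constant $1$ if $u=0$, and $0$ otherwise. For $x\ge1$
put
\[
b^x_{i,u}=c^{x-1}_{i,u}\vee c^{x-1}_{i,u+\pi_i(e_x)} .
\]
Let $c^x_{i,u}$ be the output of a circuit of the old checker whose sketch
inputs are the gates $b^x_{i',u'}$, and whose tests express the conditions
\[
\pi_i(w)=u,\qquad w_j=0\quad(j>x),\qquad
\varphi_a(w)\in Y_{x,a}\quad(a\in\F_q).
\]
For the first two kinds of test, the test inputs are constants. For the test
$\varphi_a$, they are the inputs $y_{(x,a),v}$. There are at most
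$1+m+m^{10}\le m^{11}$ tests, of width at most $\max(W,m^{10k})$. The final
output is that of one more circuit of the old checker, with sketch inputs
$c^m_{i,u}$ and with the given test system. There are at most $mDW$ intermediate
circuits, which gives the bound on the overhead.

Fix $w$, and take the certificate for $w$ in the final circuit. For each
$x\in[m]$ and each $i$, add the certificate for $w^x$ in the circuit computing
$c^x_{i,\pi_i(w^x)}$. The constant test inputs that it uses equal $1$, and its
other test inputs have the permitted form $y_{(x,a),\varphi_a(w^x)}$. Its sketch
inputs are gates $b^x_{i',\pi_{i'}(w^x)}$, and each of these has
$c^{x-1}_{i',\pi_{i'}(w^{x-1})}$ as a child. After adding the constants
$c^0_{i,0}$, we have a certificate for $w$ with $O(mDK)$ nodes.

Now suppose that $|Y_{x,a}|\le\ell_k$ for all $x,a$. Put $\Lambda_0=\{0\}$ and
\[
\Lambda_x=\{w:\ w=w^x\text{ and }\varphi_a(w)\in Y_{x,a}\text{ for all }a\}.
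\]
By~\eqref{eq:list}, $|\Lambda_x|\le2\ell_k$. We claim that $c^x_{i,u}=1$ implies
$u\in\pi_i(\Lambda_x)$. This is clear for $x=0$. If it holds for $x-1$, then
$b^x_{i',u'}=1$ implies $u'\in\pi_{i'}(\Lambda_{x-1}+\{0,e_x\})$. The set
$\Lambda_{x-1}+\{0,e_x\}$ has at most $4\ell_k$ elements, so the circuit
computing $c^x_{i,u}$ is sound. If it outputs $1$, some $w$ passes its tests,
which means that $w\in\Lambda_x$ and $\pi_i(w)=u$. This proves the claim. The
case $x=m$ shows that the final circuit is sound.
\end{proof}

\subsubsection{Combining the Constructions}

\begin{proposition}\label{prop:checker}
For $1\le k\le m$ there is a checker with sketch $\Pi_k$, capacity $m^{7k-1}$,
overhead $m^{O(k)}$ and cost $m^{O(\log 2k)}$.
\end{proposition}
\begin{proof}
For $k\le3$ we have $4\ell_k\le m^{21}$, so Lemmas~\ref{lem:hash}
and~\ref{lem:prefix} suffice. For $k\ge4$ let $k'=\lceil k/2\rceil+1\le4k/5$,
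and apply Lemma~\ref{lem:square} to the checker for $k'$. The result has length
$m^{22}$, width $m^{20k'}$ and capacity $m^{14k'-13}\ge m^{7k+1}\ge4\ell_k$. Now
apply Lemma~\ref{lem:prefix}. The overheads and costs satisfy
$\sigma_k\le m^{O(k)}\sigma_{k'}$ and $K_k\le m^{O(1)}K_{k'}$. Since $k$
decreases geometrically, the stated bounds follow.
\end{proof}

Given $\Phi$, use one test per clause. Its map is the projection onto the
variables of the clause, and its test inputs are the constants in the truth
table of the clause. A vector then passes exactly when it satisfies $\Phi$. The
circuit of Proposition~\ref{prop:checker} has $m^{10k+11}$ remaining inputs. Add
unused inputs until there are $m^{10k+12}$, and call the result $Q_k$. For an
absolute integer $c\ge2$, it has the following properties.
\begin{enumerate}
\item[(Q1)] The size of $Q_k$ is at most $m^{ck}$.
\item[(Q2)] If $\Phi$ is satisfiable, $Q_k$ has a certificate with
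$m^{O(\log2k)}$ nodes, at most $m^{11}$ of which are inputs.
\item[(Q3)] If $\Phi$ is unsatisfiable, $Q_k$ outputs $0$ whenever at most a
fraction $m^{-3k-13}$ of its inputs are true.
\end{enumerate}

\subsection{Amplification to Constant Density}

In the unsatisfiable case, a layer of copies of $Q_k$ will turn a sparse set of
true nodes into a much sparser one. The next layer can then use a larger $k$ and
fewer copies, so that no layer is much larger than the input.

\begin{lemma}\label{lem:sampler}
Let $g_1,\dots,g_{M^2}\in U=\F_2^d$ be the small-bias set of
Section~\ref{sec:tools}. Let $0<\rho\le1$, and let $T\subseteq U$ satisfy
$|T|\le\rho|U|/2$. Then at most $(2d/(\rho M))^2|T|$ points $v\in U$ have
$v+g_o\in T$ for at least $\rho M^2$ indices $o$.
\end{lemma}
\begin{proof}
For uniform $v$, the fraction of indices $o$ with $v+g_o\in T$ has mean
$\nu=|T|/|U|\le\rho/2$. By Parseval's identity, its variance is at most
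$(d/M)^2\nu$. Apply Chebyshev's inequality with deviation $\rho/2$.
\end{proof}

\begin{proposition}\label{prop:dense}
For $2\le r\le m$ there is a circuit with $N=m^r$ inputs and size $m^{r+O(1)}$
with the following properties. If $\Phi$ is satisfiable, it has a certificate
with $m^{O(\log r)}$ nodes. If $\Phi$ is unsatisfiable, every certificate
contains more than $N/2$ inputs.
\end{proposition}
\begin{proof}
Define integers
\[
k_0=c+5\ge7,\qquad k_{j+1}=k_j+\lfloor k_j/k_0\rfloor,\qquad
r_j=r-c(k_j-k_0),
\]
and let $J\ge0$ be the least index with $r_J<5k_J$. Since
$k_{j+1}\ge(1+1/(2k_0))k_j$, we have $J=O(\log r)$. For $j<J$ we have
$k_j\le r\le m$ and $r_{j+1}\ge r_j-k_j>0$. Choose binary coordinate spaces
$U_0\supseteq\dots\supseteq U_J$ with $|U_j|=m^{r_j}$. Their dimensions are at
most $m^2$.

The inputs are indexed by $U_0$, and layer $j$ has a node $p^j_v$ for each
$v\in U_j$. The node $p^0_v$ is the AND of the inputs $v+g_o$, where $(g_o)$ is
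the small-bias set in $U_0$ with $M=m^{3k_0+3}$. For $j<J$ and $v\in U_{j+1}$,
the node $p^{j+1}_v$ is the output of a copy of $Q_{k_j}$ whose $o$-th input is
$p^j_{v+g_o}$. Here $(g_o)$ is the small-bias set in $U_j$ with $M=m^{5k_j+6}$.
The output of the circuit is $p^J_0$. Layer $0$ has size $m^{r+O(1)}$, and by
(Q1) layer $j+1$ has size at most $m^{r_{j+1}+ck_j}\le m^{r+ck_0}$. This proves
the size bound.

If $\Phi$ is satisfiable, apply (Q2) repeatedly, starting at the output. At most
$m^{11i}$ of the nodes $p^{J-i}_v$ are reached, and each contributes
$m^{O(\log r)}$ nodes to the certificate. The total is $m^{O(\log r)}$.

Let $\Phi$ be unsatisfiable, and let at most $N/2$ inputs be true. Put
$T_j=\{v\in U_j:p^j_v=1\}$. We prove by induction that
\begin{equation}\label{eq:sparse}
|T_j|\le m^{r_j-5k_j}.
\end{equation}
Lemma~\ref{lem:sampler} with $\rho=1$ gives $|T_0|\le m^{r-6k_0}$. Assume
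\eqref{eq:sparse} for some $j<J$, and write $k=k_j$ and $\rho=m^{-3k-13}$. Since
$k\ge7$, the density of $T_j$ in $U_j$ is at most $m^{-5k}\le\rho/2$. By (Q3)
and Lemma~\ref{lem:sampler},
\[
|T_{j+1}|\le\Bigl(\frac{2m^2}{\rho\,m^{5k+6}}\Bigr)^2|T_j|
=4m^{18-4k}|T_j|\le m^{-k}|T_j|\le m^{r_j-6k}.
\]
Moreover, $r_{j+1}-5k_{j+1}=r_j-5k-k_0\lfloor k/k_0\rfloor\ge r_j-6k$. This
completes the induction. For $j=J$ we get $|T_J|<1$, so the output is $0$. Hence
no certificate has $N/2$ or fewer inputs.
\end{proof}

\subsection{Hardness of Approximation for \minstop}

An \emph{implication system} consists of a finite set $V$ of nodes and of rules
$v\to A$, each with a \emph{tail} $v\in V$ and a \emph{head} $A\subseteq V$. A
set $S\subseteq V$ is \emph{closed} if it meets the head of every rule whose
tail it contains. Its \emph{weight} is $|S|$ plus the number of such rules. The
\emph{size} of the system is $|V|+\sum_{v\to A}(1+|A|)$.

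\begin{lemma}\label{lem:tanner}
An implication system of size $Z\ge2$ can be converted in polynomial time into a
Tanner graph $G$ of maximum degree three, with $|V|\le n=O(Z)$, such that
\begin{enumerate}
\item if there is a non-empty closed set of weight $K$, then $s(G)=O(K\log Z)$;
\item if all non-empty closed sets have at least $K'$ nodes, then $s(G)\ge K'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first make three replacements in turn, each using balanced binary trees.
\begin{itemize}
\item If an original node $v$ is the tail of several rules, attach a tree of new
nodes below the root $v$. Add a rule $p\to\{p'\}$ for each parent $p$ and child
$p'$, and give each old rule its own leaf as its tail.
\item Replace a rule $v\to A$ with $|A|>2$ by a tree with root $v$, leaves $A$
and new internal nodes. Each non-leaf gets one rule, whose head is its set of
children.
\item If an original node $y$ occurs in several heads, attach a tree of new
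nodes below the root $y$. Add a rule $p'\to\{p\}$ for each parent $p$ and child
$p'$, and replace each old occurrence of $y$ by its own leaf.
\end{itemize}
The new system has size $O(Z)$. Its heads have at most two elements, and every
node occurs in $O(1)$ rules. Following the rules from a new node of a closed set
leads to an original node of that set. Hence a non-empty closed set restricts to
a non-empty closed set of the original system. Conversely, an original closed
set of weight $K$ extends to a closed set with $O(K\log Z)$ nodes: include its
trees of the first kind entirely, and for each of its rules include one path in
a tree of the second kind and one in a tree of the third kind.

Now represent each node by a path of variable nodes, its \emph{copies}, with
consecutive copies joined by checks of degree two. Reserve one copy for each
occurrence as a tail and two for each occurrence in a head, using at least one
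copy in all. A stopping set contains all copies of a node or none. For each rule
$v\to A$, create new variable nodes $p_y$ for $y\in A$, and checks with
neighborhoods
\[
\{v'\}\cup\{p_y:y\in A\}\qquad\text{and}\qquad\{p_y,y',y''\}\quad(y\in A),
\]
where $v',y',y''$ are the reserved copies. All degrees are at most three.

A stopping set that contains $v'$ contains some $p_y$, and one that contains
$p_y$ contains the copies of $y$. So the nodes represented in a non-empty
stopping set form a non-empty closed set, which proves the second statement. For
the first, take all copies of the nodes of a closed set $S$. For each rule with
tail in $S$, add one $p_y$ with $y\in S$. No check has exactly one neighbor in
the resulting set, whose size is $O(|S|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the circuit of Proposition~\ref{prop:dense}, and choose an integer
$W=m^{O(1)}$ such that its size is at most $NW$. We form an implication system
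on its nodes. An AND gate $g$ has a rule $g\to\{g'\}$ for each child $g'$. An OR
gate has one rule, whose head is its set of children. Each input $v$ receives
$W$ private nodes, with rules $v\to\{v_1\}$ and $v_i\to\{v_{i+1}\}$ for $i<W$.
Finally, every node other than the output gets a rule whose head consists of the
output. The system has size $Z=O(NW)$. Let $G$ be given by
Lemma~\ref{lem:tanner}, so that $N\le n=O(NW)$.

A certificate $P$, together with the private nodes of its inputs, is a closed
set of weight $O(|P|^2+|P|W)$. As $\log Z=O(m^2)$, a satisfiable $\Phi$ gives
$s(G)\le m^{O(\log r)}$. On the other hand, every non-empty closed set contains
the output, so its circuit nodes form a certificate. If $\Phi$ is unsatisfiable,
the set contains more than $N/2$ inputs and all their private nodes. Thus
$s(G)\ge NW/2=\Omega(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
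Given a formula, take $m$ to be a power of two within a factor two above its
length. We may assume that $m$ is large. Note that $\log n\ge r\log m$.

In case (a), fix $\gamma\in(0,1)$ such that 3-SAT has no $2^{O(m^\gamma)}$-time
algorithm, and take $r=\lceil m^{\gamma/2}\rceil$. Then
$\log\log n\ge\log r\ge(\gamma/2)\log m$, and therefore
\[
m^{C_0\log r}\le2^{(2C_0/\gamma)(\log\log n)^2}.
\]
A polynomial-time distinguisher would decide 3-SAT in time
$m^{O(r)}=2^{o(m^\gamma)}$.

In case (b), take $r=\lceil(\log m)^{2/\epsilon}\rceil$. The time $m^{O(r)}$ is
quasi-polynomial, and $C_0\log r\log m\le(\log m)^2\le(\log n)^\epsilon$. In
case (c), take a constant $r$ with $C_0\log r\le\epsilon r$.

An approximation algorithm with ratio below $\delta n/K(n)$ is a distinguisher.
The constant $\delta$ is absorbed by increasing $C$ in (a), and by running the
argument with $\epsilon/2$ in (b) and (c).
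\end{proof}

\paragraph{An Approximation Algorithm:}
The following upper bound uses a standard partitioning argument;
compare~\cite{BK} for the nearest codeword problem.

\begin{proposition}\label{prop:alg}
For every integer $1\le t\le n$, \minstop can be approximated within
$\lceil n/t\rceil$ on any Tanner graph, using $2^t$ runs of the iterative
erasure decoder.
\end{proposition}
\begin{proof}
Split the variable nodes into $t$ blocks of size at most $\lceil n/t\rceil$.
Compute the largest stopping set inside each union of blocks, and return the
smallest non-empty result. An optimal stopping set lies in a union of at most
$s(G)$ blocks.
\end{proof}

Taking $t=\lceil\log n\rceil$ gives ratio $O(n/\log n)$ in polynomial time. So
the exponent $2$ on $\log\log n$ in Corollary~\ref{cor:main}(a) cannot be
replaced by a number below $1$. Taking $t=O(K(n))$ solves the gap problem of
case (a) in time $2^{n^{o(1)}}$. That problem is therefore not NP-hard unless
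$\NP\subseteq\SUBEXP$, which is why case (a) uses a superpolynomial reduction.

\section{Hardness of Approximation Results for Regular Codes}\label{sec:regular}

Theorem~\ref{th:main} gives no guarantee on the rate of the code. We now embed
its graphs in regular ones, whose rate is at least $1-d_v/d_c$.

\begin{theorem}\label{th:regular}
Fix $d_v,d_c\ge3$. Theorem~\ref{th:main} holds for $(d_v,d_c)$-regular Tanner
graphs, with constants depending on the degrees, by a randomized reduction whose
second conclusion holds with probability $1-o(1)$ as $m\to\infty$. For the
degree pairs with deterministic expanders in Section~\ref{sec:tools}, the
reduction is deterministic.
\end{theorem}
\begin{proof}
Start with two copies of the graph $G$ of Theorem~\ref{th:main}. Join each
variable node $v$ to its twin by $d_v-\deg(v)$ new checks of degree two. Take
$d_c$ disjoint copies of the result. All variable nodes now have degree $d_v$.
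To reach degree $d_c$, the checks need $d_ct$ more edges in total, for an
integer $t=O(n)$.

Let $F$ be a $(d_v,d_c)$-regular $\alpha$-expander with $n_F=\Theta(n)$ variable
nodes. If $n_F/n$ exceeds a suitable constant, we can greedily choose $t$ checks
of $F$ at pairwise distance greater than six. Delete them, and use their $d_ct$
distinct neighbors to supply the missing edges, one each. The resulting graph
$G'$ is simple and regular, and it has $\Theta(n)$ variable nodes. We claim that
\[
\min\{s(G),\alpha n_F\}\le s(G')\le2s(G).
\]
A stopping set of $G$ together with its twin is a stopping set of $G'$. This
proves the upper bound, without using the expansion of $F$.

Let $S'$ be a non-empty stopping set of $G'$ with $|S'|\le\alpha n_F$, and
suppose that it contains variable nodes of $F$. Join two of these nodes if they
share a check of $F$, deleted or not, and let $S$ be a connected component. The
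number of checks of $F$ with exactly one neighbor in $S$ is at least
$2|\Gamma(S)|-d_v|S|\ge0.6|S|$. Since $S'$ is a stopping set, all these checks
were deleted. If $|S|=1$, this gives $d_v$ deleted checks with a common
neighbor, which is impossible. If $|S|\ge2$, each deleted check adjacent to $S$
has two members of $S$ within distance three. No node is within distance three
of two deleted checks, so there are at most $|S|/2$ such checks. This is again a
contradiction. Thus $S'$ avoids $F$, and it meets some copy of $G$ in a
non-empty stopping set of $G$. The claim follows.

The graph $F$ is supplied by Section~\ref{sec:tools}. In the randomized case we
draw $n$ samples and keep the first simple one. In the unlikely event that there
is none, we use any simple regular graph.
\end{proof}

Consequently, Corollary~\ref{cor:main} holds for $(d_v,d_c)$-regular graphs,
with $\delta$ depending on the degrees, when each assumption is replaced by its
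bounded-error randomized version. For the degrees with a deterministic
reduction, it holds under the original assumptions.

\section{Estimation of the Error-Floor}\label{sec:floor}

Let $P_G(p)$ be the probability that iterative decoding on $G$ fails over the
BEC with erasure probability $p$. Because our gap reaches linear stopping
distance, it affects $P_G(p)$ at a fixed value of $p$, and not only in the limit
$p\to0$.

\begin{corollary}
Fix $0<p\le\delta/2$. In each case of Corollary~\ref{cor:main}, no
polynomial-time algorithm distinguishes $P_G(p)\ge p^{K(n)}$ from
$P_G(p)\le e^{-\delta^2n/2}$ for Tanner graphs of maximum degree three.
\end{corollary}
\begin{proof}
A given stopping set of size at most $K(n)$ is erased with probability at least
$p^{K(n)}$. If $s(G)\ge\delta n$, failure requires at least $\delta n$ erasures.
By Hoeffding's inequality, this has probability at most $e^{-\delta^2n/2}$.
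\end{proof}

\section{The Limit of Fixed-Parameter Tractability}\label{sec:fpt}

A minimum stopping set is connected through shared checks. If all degrees are at
most $\Delta$, the connected sets of at most $t$ variable nodes can be listed in
time $\Delta^{O(t)}n^{O(1)}$; see~\cite{DKP} for this method applied to the
minimum distance. For LDPC graphs and every constant $C$, one can therefore
decide in polynomial time whether $s(G)\le C\log n$. We show that $C$ cannot be
allowed to grow, assuming that $k$-Clique is hard. Recall that $k$-Clique is
W[1]-complete~\cite{DF}, and that a fixed-parameter algorithm for it would run
in time $f(k)N^{O(1)}$ on graphs with $N$ vertices.

\begin{theorem}\label{th:log}
Fix $\epsilon\in(0,1)$ and a computable, non-decreasing, unbounded function $g$.
Unless $k$-Clique has a bounded-error randomized fixed-parameter algorithm, no
polynomial-time algorithm distinguishes $s(G)\le g(n)\log n$ from
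$s(G)\ge n^{1-\epsilon}$ for Tanner graphs of maximum degree three.
\end{theorem}

The proof counts collisions and then follows unique matches. Hair and
Sahai~\cite{HS} use this principle for a different, algebraic encoding.

\begin{proof}
Let the input graph have vertex set $[N]$, and let $k\ge2$. By adding isolated
vertices, we may assume that $N$ is a perfect square and exceeds any desired
computable function of $k$.

\emph{Hash functions.}
Put $D=25k$, and choose independent random functions
$h_1,\dots,h_D:[N^2]\times[N]\to[N^2]$. With probability at least $0.9$,
\begin{equation}\label{eq:lossless}
\sum_{i=1}^D\bigl(|X|-|h_i(X)|\bigr)\le5|X|
\qquad\text{for all }X\subseteq[N^2]\times[N]\text{ with }|X|\le N .
\end{equation}
To see this, let $|X|=t$ and reveal the $tD$ values in turn. Each repeats an
earlier value of the same function with probability at most $1/N$. So at least
$5t$ repetitions occur with probability at most $2^{tD}N^{-5t}$. There are at
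most $N^{3t}$ sets of size $t$, and $\sum_{t\ge1}(2^D/N^2)^t\le0.1$.

\emph{The gadget.}
For $\tau\in[D]^k$ and $p\in[k]$, let $O_p(\tau)$ be the set of \emph{states}
\[
o=\bigl(p,(\tau_i)_{i\ne p},u,a,u'\bigr),\qquad u,u'\in[N^2],\ a\in[N].
\]
This set does not depend on $\tau_p$. The \emph{label} of $o$ is $a(o)=a$.
Relative to $\tau$, the \emph{right image} of $o$ is $(h_{\tau_p}(u,a),u')$ and
its \emph{left image} is $(u,h_{\tau_p}(u',a))$. Write $o\prec_\tau o'$ if
$o\in O_p(\tau)$, $o'\in O_{p+1}(\tau)$, and the right image of $o$ equals the
left image of $o'$.

The gadget is an implication system. Its nodes are a root, the states, and the
triples $(\tau,o,b)$ with $o\in O_p(\tau)$ for some $p$ and with $b\in[N]$. The
root has one rule, whose head is the set of all states. For all $\tau$, $p$,
$o\in O_p(\tau)$ and $b$, we add the rules
\begin{gather*}
o\to\{(\tau,o,a(o))\},\qquad(\tau,o,b)\to\{o\},\qquad
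o\to\{o':o'\prec_\tau o\}\quad\text{if }p>1,\\
(\tau,o,b)\to\{(\tau,o',b):o\prec_\tau o'\text{ and }a(o')
\text{ is adjacent to }b\}\quad\text{if }p<k .
\end{gather*}
For large $N$ there are at most $N^6$ states, and the size is at most $N^{12}$.

Suppose that $a_1,\dots,a_k$ is a clique. Given $\tau$, put $u_1=u'_k=1$,
$u_{p+1}=h_{\tau_p}(u_p,a_p)$ and $u'_{p-1}=h_{\tau_p}(u'_p,a_p)$. Let
$o_p(\tau)\in O_p(\tau)$ be the state with entries $u_p,a_p,u'_p$. It does not
depend on $\tau_p$, and $o_p(\tau)\prec_\tau o_{p+1}(\tau)$. The root, all
states $o_p(\tau)$, and all triples $(\tau,o_p(\tau),a_i)$ with $i\le p$ form a
closed set. Its weight is bounded by a computable function of $k$.

Conversely, assume~\eqref{eq:lossless}, and let $S$ be a closed set that
contains the root and at most $N$ states. We show that there is a $k$-clique.
Put $A_p(\tau)=S\cap O_p(\tau)$. Call a state of $A_p(\tau)$ \emph{ambiguous} if
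another state of $A_p(\tau)$ has the same left image or the same right image.
Apply~\eqref{eq:lossless} separately for each value of $u'$. On average over
$\tau_p$, the number of right images falls short of $|A_p(\tau)|$ by at most
$|A_p(\tau)|/(5k)$. The same holds for left images, on fixing $u$ instead. A
class of $j\ge2$ states with a common image causes a shortfall of $j-1\ge j/2$.
Hence the average number of ambiguous states is at most $4|A_p(\tau)|/(5k)$.
Since $S$ contains a state, we can fix a $\tau$ for which
$t=\sum_p|A_p(\tau)|$ is positive and at most $4t/(5k)$ states are ambiguous.

Consider the graph that $\prec_\tau$ defines on these $t$ states. By the rules,
a state at position $p$ has a neighbor at position $p-1$ if $p>1$, and one at
position $p+1$ if $p<k$. Two neighbors of a state at the same position are both
ambiguous. It follows that a shortest path from a state $o$ to the set of
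ambiguous states never reverses direction. It also follows that $o$ is
determined by its position and by the end of this path, since every step back
from that end is forced. Thus at most $k\cdot4t/(5k)<t$ states lie in components
that contain an ambiguous state. Any other component is a single path
$o_1\prec_\tau\dots\prec_\tau o_k$. For each $i$, the set $S$ contains
$(\tau,o_i,a(o_i))$, and the rules force $a(o_i)$ to be carried along this path.
So $a(o_i)$ is adjacent to $a(o_j)$ for all $j>i$, and the labels form a clique.

\emph{Amplification.}
Let $d=\lceil21/\epsilon\rceil$ and $B=N^d$. Take layers $0,\dots,2d$, each with
$B$ copies of the gadget. Choose $\theta(v,o)\in[B]$ independently and uniformly
for each $v\in[B]$ and each state $o$. In copy $v$ of a layer $j<2d$, give $o$ a
rule whose head consists of the root of copy $\theta(v,o)$ in layer $j+1$. Call
the root of the first copy in layer $0$ the \emph{source}, and give every other
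node a rule whose head consists of the source. Let $G$ be given by
Lemma~\ref{lem:tanner}. For large $N$ we have $N^d\le n\le N^{d+13}$.

If there is a clique, use the closed set constructed above in every copy that is
reached, starting at the source. The total weight is bounded by a computable
function of $k$, so $s(G)\le f(k)\log n$ with $f$ computable. We may assume that
$g(N)\ge f(k)$, and then $s(G)\le g(n)\log n$.

With probability at least $0.9$, the map $\theta$ has the following property for
all $1\le t\le B/N^8$. For any $t$ indices $v$, and any $N$ states $o$ chosen
for each of them, $\theta(v,o)$ takes more than $t\sqrt N$ distinct values.
Indeed, a union bound over the indices, the states and the set of values bounds
the failure probability by
\[
\sum_{1\le t\le B/N^8}B^t\,N^{6Nt}\,B^{t\sqrt N}
\Bigl(\frac{t\sqrt N}{B}\Bigr)^{Nt}
\le\sum_{t\ge1}\bigl(B^{1+\sqrt N}N^{-N}\bigr)^t\le0.1 .
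\]
Assume this property and~\eqref{eq:lossless}, and suppose that there is no
$k$-clique. Let a non-empty closed set contain $t_j$ roots in layer $j$. Then
$t_0\ge1$, and the set has more than $N$ states in each copy whose root it
contains. If $t_j\le B/N^8$ for all $j$, then $t_{2d}\ge(\sqrt N)^{2d}=B$, a
contradiction. Hence $s(G)\ge N^{d-8}\ge n^{1-\epsilon}$.

The reduction takes time polynomial in the padded value of $N$. A
polynomial-time distinguisher would therefore give a fixed-parameter algorithm
for $k$-Clique with error at most $0.2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

If $\NP\not\subseteq\SUBEXP$, the best polynomial-time approximation ratio for
\minstop lies between $n/2^{O((\log\log n)^2)}$ and $O(n/\log n)$, both for
general Tanner graphs and for those of maximum degree three. If $k$-Clique has
no randomized fixed-parameter algorithm, the sizes at which stopping sets of
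LDPC graphs can be detected in polynomial time end at $\Theta(\log n)$. We have
not determined whether some ratio $n/(\log n)^{O(1)}$ is hard. Our bounds
concern stopping sets only, and we leave their extension to trapping sets open.

\end{document}
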